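# Hub-and-Spokes Power Grids: Critical Hub Damping and Global Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power grid can have a stable synchronized mode and still fail to return to it after a large disturbance. We study this problem for the lossless swing equations on a hub-and-spokes network, the model proposed for the lunar power grid. We assign to each spoke a *damping demand*. If the hub's damping exceeds the total demand, then every solution converges to a fixed point, and almost every solution to the stable one, for any hub inertia and any number of heterogeneous spokes. The threshold is exact when the spokes share one design and the grid may be expanded: below it, finitely many added spokes that carry no steady power can sustain a periodic solution. We compute the demand in closed form in the low-inertia limit. For a sufficiently heavy hub and heterogeneous spokes, each loaded below its single-machine limit, we also find the exact critical damping of the unexpanded grid.

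## I. Introduction

Synchronization of an alternating current grid raises two questions: whether a stable synchronized mode exists, and whether the grid reaches it unaided. Walth, Sajadi, Carbone and Hodge [1] studied the hub-and-spokes network proposed for the lunar surface. Their main theorem says that a unique locally stable synchronized mode exists exactly when the steady flow on each line is smaller than its coupling. The corresponding condition for acyclic networks is due to Dörfler, Chertkov and Bullo [2]. Global convergence is also asserted in [1], but it does not follow, because the energy function is unbounded below along motions in which a line keeps slipping.

The global problem is classical for one machine on an infinite bus [3], [4]. For several machines, the approaches include frequency-domain criteria based on the Bakaev–Guzh procedure and Leonov's nonlocal reduction [5], and multivariable cell structures. The closest results are those of Schiffer, Efimov and Ortega for radial microgrids [6], and of Mercado-Uribe et al. for acyclic Kuramoto networks [7]. They cover more topologies than we do, but their global conditions are sufficient only. We know of no matching necessary conditions.

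We find that the global behavior of a hub-and-spokes grid is governed by the damping of the hub. We give an additive sufficient condition with one term per spoke, and prove that it is the best additive condition that charges nothing for unloaded spokes. For a heavy hub, with each spoke below its single-machine limit, we find the exact threshold. Below that threshold synchronization fails on an open set of initial states, although the condition of [1] holds.

Our sufficient condition uses the familiar principle that an excess of passivity compensates a shortage [8]. Converses of this principle are known for linear systems facing an arbitrary passive environment [9], [10]. Our converse concerns a nonlinear system, and the environment must be built from finitely many swing machines with positive damping. This construction is the main new step.

## II. Results

### A. Network Topology and Dynamic Model

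Generator 1 is the hub and generators $j=2,\dots,n$ are the spokes. Generator $j$ has phase $\delta_j$, frequency deviation $\Delta\omega_j$, inertia $m_j=2H_j/\omega_R>0$, damping $D_j>0$ and net power $A_j$. Spoke $j$ is coupled to the hub with strength $K_j>0$. Put

$$\Delta\omega_{sync}=\frac{A_1+\dots+A_n}{D_1+\dots+D_n},\qquad P_j=A_j-D_j\Delta\omega_{sync},\qquad f_j(x)=K_j\sin x-P_j .$$

In the variables $x_j=\delta_j-\delta_1$, $u=\Delta\omega_1-\Delta\omega_{sync}$ and $v_j=\Delta\omega_j-\Delta\omega_{sync}$, the model of [1] is

$$m_1\dot u+D_1u=\sum_j f_j(x_j),\qquad m_j\dot v_j+D_jv_j=-f_j(x_j),\qquad \dot x_j=v_j-u. \tag{1}$$

Sums over $j$ run over the spokes. We assume throughout the condition of [1],

$$\mu_j:=|P_j|/K_j<1\qquad (j=2,\dots,n). \tag{2}$$

The fixed points are given by $u=v_j=f_j(x_j)=0$. The stable one has $\cos x_j>0$ for all $j$. We call the grid **globally synchronizing** if every solution converges to a fixed point and Lebesgue-almost every solution converges to the stable one, with angles taken modulo $2\pi$.

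A spoke is **balanced** if $P_j=0$. A **balanced expansion** adds finitely many balanced spokes, with any positive inertias, dampings and couplings. It changes neither $\Delta\omega_{sync}$ nor any steady flow, so it preserves (2).

### B. The Damping Demand of a Spoke

Consider one spoke, drop its index, and regard $u$ as an input. Take any Lipschitz path $x(t)$ that is periodic modulo $2\pi$. Let $v$ be the periodic solution of $m\dot v+Dv=-f(x)$, and put $u=v-\dot x$. We call this a **cycle**. Write $\langle\cdot\rangle$ for the mean over a period and $\|\cdot\|$ for the root mean square. The **damping demand** is

$$\gamma=\inf\{c\ge0:\ \langle uf(x)\rangle\le c\|u\|^2\text{ on every cycle}\}\in[0,\infty]. \tag{3}$$

By scaling, $\gamma/D$ depends only on $\mu$ and $\beta=mK/D^2$.

We use the classical description of the pendulum $m\ddot x+D\dot x+K\sin x=p$ [3]–[5]. There is a single-machine limit $T=T(m,D,K)\in(0,K]$, equal to $K$ when $\beta\le1/4$, with these properties.

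- **(F1)** For $|p|>T$ there is exactly one rotating periodic orbit. It is a graph $\dot x=\varphi(x)$, where $\varphi$ is $2\pi$-periodic and has the sign of $p$. For $|p|\le T$ there is none.
- **(F2)** Let $r(p)$ be the mean speed of that orbit, and set $r(p)=0$ for $|p|\le T$. For every solution, $x(t)/t$ tends to $0$ or to $r(p)$.
- **(F3)** For $|p|<T$, the stable manifold of a saddle is the graph $\dot x=\Gamma(x)$ of a $C^1$ function on $\mathbb R$, with $\Gamma(x)\to\mp\infty$ as $x\to\pm\infty$.

### C. Global Stability of the Synchronized Mode

**Theorem 1.** *Assume (2), and let $m_1>0$ be arbitrary.*

*(a) If*
$$D_1>\sum_j\gamma_j, \tag{4}$$
*then the grid and all its balanced expansions are globally synchronizing.*

*(b) Suppose the spokes share one design, meaning that the vectors $(m_j,D_j,K_j,P_j)$ are positive multiples of one another. If $D_1<\sum_j\gamma_j$, then some balanced expansion has a nonconstant periodic solution, and so is not globally synchronizing.*

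No term in (4) can be lowered. Indeed, suppose another rule $D_1>\sum_j\tilde\gamma_j$ guarantees global synchronization, where $\tilde\gamma_j\ge0$ depends only on spoke $j$ and vanishes on balanced spokes. Part (b), applied to one spoke, gives $\tilde\gamma_j\ge\gamma_j$.

Part (a) is proved in Supplementary Notes 1 and 2, by closing long pieces of a trajectory into cycles. Part (b) is proved in Note 4. There we choose a hub motion on which the spokes supply more power than the hub dissipates, and sustain it with heavy balanced machines rotating at its harmonics.

To make (4) explicit, define

$$\nu=\frac{\pi\mu}{2\left(\sqrt{1-\mu^2}+\mu\arcsin\mu\right)},\qquad \sigma=\frac1{\sqrt{1-\nu^2}},\qquad q=\nu^2+(\nu^2\beta)^{2/3}.$$

Here $\nu=|\int_0^{2\pi}f|\big/\int_0^{2\pi}|f|<1$ is the Bakaev–Guzh ratio [5].

**Theorem 2.** *For a spoke with $\mu<1$, the following hold.*

*(a) If $\beta\sigma<1$, then*
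$$\frac\gamma D\le\frac{(\sigma-1)/2+\beta^2\sigma^2}{(1-\beta\sigma)^2}.$$
*For fixed $\mu$, we have $\gamma/D\to(\sigma-1)/2$ as $\beta\to0$.*

*(b) If $q<1$, then*
$$\frac q{30}\le\frac\gamma D\le\frac{3q}{5(1-\sqrt q)^2}.$$

*(c) The demand is finite if $|P|<T$ and infinite if $|P|>T$.*

The proof is in Note 3. By (c), if every spoke is below its single-machine limit, a finite hub damping gives global synchronization for all hub inertias.

### D. The Loss of Global Synchronization with a Heavy Hub

The lunar design has a hub of large inertia. In this regime we can treat heterogeneous grids exactly, without adding spokes. Define

$$D_{crit}=\sup_{u\ne0}\ \sum_jD_j\left(\frac{|r_j(P_j-D_ju)|}{|u|}-1\right). \tag{5}$$

**Theorem 3.** *Assume $|P_j|<T_j$ for all $j$, and fix all parameters except $m_1$.*

*(a) If $D_1>D_{crit}$, the grid is globally synchronizing for all sufficiently large $m_1$.*

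*(b) If $D_1<D_{crit}$, then for all sufficiently large $m_1$ there is a nonempty open set of initial states from which some line slips forever.*

*(c) If all $P_j\ne0$ and $(K_j^2-P_j^2)/(D_jP_j)$ is independent of $j$, as it is for spokes of one design, then*
$$D_{crit}\ge\sum_jD_j\left((1-\mu_j^2)^{-1/2}-1\right).$$

When all $\beta_j\le1/4$, the hypothesis $|P_j|<T_j$ is just (2). Formula (5) resembles the self-consistency relations used to study hysteresis in Kuramoto models [11], [12]. The proof, in Note 5, is an averaging argument valid for all time.

For example, take identical spokes with $\mu_j=3/5$, $D_j=D_1$ and $\beta_j\le0.005$. Then $(\sigma-1)/2\approx0.324$, and Theorem 2(a) gives $\gamma_j<D_1/3$.

- With three spokes, the grid and all its balanced expansions are globally synchronizing for every hub inertia.
- With four spokes and sufficiently small $\beta_j$, some balanced expansion has a nonconstant periodic solution.
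- With five spokes and a heavy hub, $D_{crit}\ge5D_1/4$, and the grid itself fails to synchronize on an open set.

Condition (2) holds with the same margin in all three cases.

## III. Perspectives

Condition (4) is a passive design rule for a modular grid. The hub supplies a damping budget, and each spoke uses a share computed from its own parameters and steady flow. Local stability places no limit on the number of spokes, but global stability can. For lightly loaded spokes of one design and negligible inertia, the sufficient budget is asymptotic to $(\pi^2/16)\sum_jD_j\mu_j^2$. A heavy hub needs at least $\frac12\sum_jD_j\mu_j^2$ even without expansion, so the two differ by a factor of only $\pi^2/8$.

Several questions remain. We do not decide the cases of equality. The machines added in Theorem 1(b) are heavy, and we do not show that their periodic solution attracts an open set. For spokes of different designs and moderate hub inertia, (4) is only sufficient. Like (1), our results assume lossless lines and constant voltages.

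## Supplementary Information

### Note 1. Estimates for One Spoke

By scaling and reflection we may take $D=K=1$, $m=\beta$ and $P=\mu$. On a cycle put $g=\mu-\sin x$, $w=g-v=\beta\dot v$ and $J=\langle uf\rangle=-\langle ug\rangle$. Since $\langle vw\rangle=0$,

$$J=\langle g\dot x\rangle-\|v\|^2=\mu\langle\dot x\rangle-\|v\|^2,\qquad \|g\|^2=\|v\|^2+\|w\|^2. \tag{6}$$

In particular, balanced spokes have $\gamma=0$.

We have $\|w\|^2=\langle wg\rangle=-\beta\langle v\dot g\rangle$. Multiplying $\beta\dot w+w=\beta\dot g$ by $w$ also gives $\|w\|^2=\beta\langle w\dot g\rangle$. Since $|\dot g|\le|\dot x|$,

$$\|w\|^2\le\beta\|v\|\|\dot x\|,\qquad \|w\|\le\beta\|\dot x\|. \tag{7}$$

**Lemma 1.** *If $\gamma<\infty$, there is a constant $C$ such that $\|v\|\le C\|u\|$ on every cycle.*

*Proof.* Replace $x(t)$ by $x(\lambda t)$, where $\lambda=1+\epsilon$ and $0<\epsilon\le1$. The new velocity is $\hat v(\lambda t)$, where $\lambda\beta\dot{\hat v}+\hat v=g$. Each Fourier coefficient of $\hat v$ is that of $v$ times $(1+i\xi)/(1+i\lambda\xi)$ for a real $\xi$. Hence $\|\hat v\|\le\|v\|$ and $\|\hat v-v\|\le\epsilon\|v\|$.

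The new input has norm $\|\hat v-\lambda v+\lambda u\|\le2\epsilon\|v\|+2\|u\|$. By (6), the new value of $J$ is at least $\lambda J+\epsilon\|v\|^2$. By (7), $|J|\le\|u\|\|g\|\le(1+\beta)\|u\|(\|u\|+\|v\|)$. Applying (3) to the new cycle gives

$$\epsilon\|v\|^2\le8\gamma\left(\epsilon^2\|v\|^2+\|u\|^2\right)+2(1+\beta)\|u\|(\|u\|+\|v\|).$$

Choosing $8\gamma\epsilon\le1/2$ proves the claim. ∎

The next lemma uses a pendulum separatrix as a barrier, in the spirit of Leonov's nonlocal reduction [5]. We state it in the original units.

**Lemma 2.** *Let $|P|<T$ and $V>0$. There are $L,c_1,c_2>0$ such that the following holds for every motion of the spoke with bounded input and $|v|\le V$. On any interval over which $x$ changes by $\pm L$, we have $\sup|u|\ge c_1$ and $\int u^2\,dt\ge c_2$.*

*Proof.* Fix $p\in(|P|,T)$ and take $\Gamma$ from (F3), so that $m\Gamma\Gamma'=p-K\sin x-D\Gamma$. For $l\in\mathbb Z$ put $W_l=v-\Gamma(x-2\pi l)$. Then

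$$m\dot W_l=-(p-P)-(D+m\Gamma')W_l+m\Gamma'u .$$

Choose $L_0$ with $\Gamma>V+1$ on $(-\infty,-L_0]$ and $\Gamma<-V-1$ on $[L_0,\infty)$. When $|W_l|\le1$, the argument of $\Gamma'$ lies in $[-L_0,L_0]$. Thus there are $\epsilon\in(0,1)$ and $c,C>0$, independent of $l$, such that

$$\dot W_l\le-c+C|u|\le\frac{C^2u^2}{4c}\qquad\text{whenever }-\epsilon\le W_l\le0 .$$

An increase of $x$ by $L=2L_0+2\pi$ carries some $W_l$ upward across $[-\epsilon,0]$. Both conclusions follow. For a decrease, reverse the signs of $x,v,u,P$. ∎

### Note 2. Proof of Theorem 1(a)

The functions $f_j$ are bounded. Hence along any solution of (1), $u$ and $v_j$ are bounded for $t\ge0$, as are their first two derivatives.

**Lemma 3.** *If $u$ and all $v_j$ belong to $L^2(0,\infty)$ for every solution, the grid is globally synchronizing.*

*Proof.* Barbalat's lemma gives $u,v_j\to0$, and then $\dot v_j\to0$. Thus $f_j(x_j)\to0$. The zeros of the periodic function $f_j$ are isolated, so $x_j$ converges.

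At a fixed point, the linearization in the machine angles is $\mathbf M\ddot y+\mathbf D\dot y+\mathbf Ly=0$. Here $\mathbf M$ and $\mathbf D$ are positive diagonal matrices, and $\mathbf L$ is symmetric with $\mathbf L_{jj}=K_j\cos x_j$ for $j\ge2$. Suppose some $\cos x_j<0$. The least eigenvalue of $\lambda^2\mathbf M+\lambda\mathbf D+\mathbf L$ is negative at $\lambda=0$ and positive for large $\lambda$. It vanishes at some $\lambda>0$, which is then an eigenvalue of the linearization of (1).

By the center-stable manifold theorem [13], the solutions that remain near such a point lie in a submanifold of positive codimension. Its basin is contained in countably many preimages of that submanifold under the flow, and so is a null set. There are finitely many fixed points modulo $2\pi$. ∎

Now assume (4), and fix a solution and a time $t>0$. Extend $x_j|_{[0,t]}$ linearly over $[t,t+1]$, with slope at most $\pi$ in absolute value, so that it closes modulo $2\pi$. This defines a cycle whose velocity $\tilde v_j$ and input $\tilde u_j$ are bounded independently of $t$.

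For $0\le s\le t$ we have $\tilde u_j-u=\tilde v_j-v_j=O(e^{-D_js/m_j})$. Therefore (3) and Lemma 1 give

$$\int_0^tuf_j\le\gamma_j\int_0^tu^2+C,\qquad \int_0^tv_j^2\le C\int_0^tu^2+C,$$

with $C$ independent of $t$. Multiplying the hub equation by $u$ and integrating yields

$$\Big(D_1-\sum_j\gamma_j\Big)\int_0^tu^2\le C'.$$

So $u$ and all $v_j$ lie in $L^2$, and Lemma 3 applies. Balanced spokes have zero demand, so every balanced expansion also satisfies (4). ∎

### Note 3. Proof of Theorem 2

We use the normalization of Note 1. The case $\mu=0$ follows from (6), so let $\mu>0$. The function $g-\nu|g|$ has zero integral over a period in $x$. This gives the Bakaev–Guzh estimate

$$\langle g\dot x\rangle=\nu\langle|g|\dot x\rangle\le\nu\|g\|\|\dot x\|. \tag{8}$$

**Part (a).** Put $U=g-\dot x=u+w$, $a=\|g\|$ and $b=\|\dot x\|$. By (8),

$$\|U\|^2\ge a^2+b^2-2\nu ab\ge b^2/\sigma^2 .$$

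Cauchy–Schwarz gives $(b^2-a^2)/\sigma+2\nu ab\le a^2+b^2$, so $b^2-a^2\le\sigma\|U\|^2$. Hence

$$-2\langle Ug\rangle=b^2-a^2-\|U\|^2\le(\sigma-1)\|U\|^2 .$$

By (7), $\|w\|\le\beta\sigma\|U\|$, and so $\|u\|\ge(1-\beta\sigma)\|U\|$. Since $J=-\langle Ug\rangle+\|w\|^2$, the upper bound follows.

For the limit, take the cycle $\dot x=\Lambda|g(x)|+\epsilon$, where $\Lambda=(1+\sqrt{1-\nu^2})/\nu$. As $\beta\to0$, (7) gives

$$\frac J{\|u\|^2}\to\frac{\langle g\dot x\rangle-\|g\|^2}{\|g-\dot x\|^2}.$$

Let $I=\int_0^{2\pi}|g|\,dx$. As $\epsilon\to0$, the time integrals of $g\dot x$, $g^2$ and $\dot x^2$ over one period tend to $\nu I$, $I/\Lambda$ and $\Lambda I$. The quotient therefore tends to

$$\frac{\nu-1/\Lambda}{\Lambda+1/\Lambda-2\nu}=\frac{\sigma-1}2 .$$

This matches the limit of the upper bound.

**Part (b).** If $b=\|\dot x\|=0$, then $J\le0$. Otherwise put $\xi=\|v\|/b$. By (6)–(8),

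$$J\le b^2\left(\nu\sqrt{\xi^2+\beta\xi}-\xi^2\right).$$

If $\xi\ge\sqrt q$, then $\xi^3\ge q\xi\ge\nu^2(\xi+\beta)$, so $J\le0$. If $\xi<\sqrt q$, then $\|u\|\ge b(1-\sqrt q)$ and

$$\frac J{b^2}\le\Big(\nu\xi-\frac{\xi^2}2\Big)+\Big(\nu\sqrt{\beta\xi}-\frac{\xi^2}2\Big)\le\frac{\nu^2}2+\frac{3}{2^{7/3}}(\nu^2\beta)^{2/3}\le\frac{3q}5 .$$

This proves the upper bound.

For the lower bound, let $y=\frac14\max\{\mu^2,(\mu^2\beta)^{2/3}\}$. Since $\mu\le\nu\le\pi\mu/2$, we have $4y\le q\le18y$. Take $x=\Omega t$ with $\Omega=\mu/y$. Then $v$ has mean $\mu$ and variance $V=1/(2+2\beta^2\Omega^2)$. Moreover,

$$\frac{\mu^2}{\mu\Omega}=y\le\frac14,\qquad \frac V{\mu\Omega}\le\frac12\min\Big\{\frac y{\mu^2},\frac{y^3}{\mu^4\beta^2}\Big\}\le\frac18 .$$

Thus $J=\mu\Omega-\mu^2-V\ge5\mu\Omega/8$, while $\|u\|^2=(\Omega-\mu)^2+V\le\Omega^2$. Hence $\gamma\ge5y/8\ge q/30$.

**Part (c).** All cycles satisfy $|v|\le1+\mu$. If $|P|<T$, Lemma 2 applied over many periods gives $|\langle\dot x\rangle|\le(L/c_2)\|u\|^2$. Then $\gamma<\infty$ by (6). If $|P|>T$, the orbit in (F1) is a cycle with $u=0$ and $v\ne0$. Then $\gamma=\infty$ by Lemma 1. ∎

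### Note 4. Proof of Theorem 1(b)

Spokes of one design that move together act as a single spoke with the summed parameters. Its demand is $\sum_j\gamma_j$. We may therefore assume there is one spoke, with a cycle satisfying

$$\langle uf\rangle>D_1\|u\|^2. \tag{9}$$

**Step 1: a nondegenerate cycle.** By mollification we may take $x$ smooth. Call the cycle nondegenerate if $1$ is not a Floquet multiplier of $m\ddot y+D\dot y+K\cos x(t)\,y=0$.

Choose a smooth path $\bar x$ with the same period and winding number as $x$, equal to $\pi$ modulo $2\pi$ outside a very short interval. Its monodromy matrix is close to that of $m\ddot y+D\dot y-Ky=0$, so it is nondegenerate. Along $(1-s)x+s\bar x$, the determinant of the identity minus the monodromy matrix is analytic in $s$ and nonzero at $s=1$. It is thus nonzero for all small $s>0$, and we may assume that our cycle is nondegenerate.

By the implicit function theorem for the period map, a nondegenerate cycle persists under small $L^2$ changes of its input. Add a small constant to $u$ so that its integral over a period is $2\pi$ times a fraction with odd denominator. Multiply the period by that denominator. The two multipliers have product in $(0,1)$, so any multiplier on the unit circle is real and hence equals $-1$. The longer cycle is therefore still nondegenerate.

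Rescale time so that the period is $2\pi$. This preserves the form of (1) and (9). Now $u=\dot\theta$, where $\theta(t+2\pi)=\theta(t)+2\pi\ell$ and $\ell\in\mathbb Z$. For periodic inputs $u'$ near $u$ in $L^2$, let $F[u']$ be the function $f(x(t))$ on the continued cycle. The map $F$ is continuous into $L^2$, and (9) persists.

**Step 2: a rigid hub motion.** Write $h_k(\theta)=\langle e^{i(\theta-kt)}\rangle$. We need a motion that is determined, to first order, by the moduli $|h_k|$, apart from rotations and time shifts. The use of distinct products of poles below is borrowed from Prony-type phase retrieval [14].

**Lemma 4.** *Arbitrarily close to $\theta$ in $C^1$ there is a smooth $\theta^*$ with the same winding number and the following properties. Put $h_k^*=h_k(\theta^*)$, and for real periodic $\psi$ put $h_k'[\psi]=\langle i\psi e^{i(\theta^*-kt)}\rangle$.*

*(i) We have $h_0^*h_1^*\ne0$, and there is $\kappa\le0$ such that $h_k^*=0$ for $k<\kappa$.*

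*(ii) For some finite set $S\subset\{2,3,\dots\}$, the quadratic form*
$$\langle\psi\,\mathcal H\psi\rangle=\sum_{k<\kappa}|h_k'[\psi]|^2+\sum_{k\in S}\Big(\operatorname{Re}\big(\overline{h_k^*}\,h_k'[\psi]\big)\Big)^2$$
*defines a bounded self-adjoint operator $\mathcal H$ on real $L^2$ with kernel $\operatorname{span}\{1,\dot\theta^*\}$. On the orthogonal complement of the kernel, the form is at least $c\|\psi\|^2$ for some $c>0$.*

*Proof.* Put $\zeta=e^{it}$. Approximate $\theta-\ell t$ by $\alpha-2\operatorname{Im}\chi(\zeta)$, where $\chi$ is a polynomial with $\chi(0)=0$. A sufficiently long Taylor polynomial of $e^\chi$ has no zeros in the closed unit disc. Write it as $Z=\prod_{l=1}^d(1-a_l\zeta)$ with $|a_l|<1$, adding factors with $a_l=0$ so that $d\ge\max(\ell,1)$. Set

$$\theta^*=\ell t+\alpha-2\sum_l\arg(1-a_l\zeta).$$

Then $\theta^*$ approximates $\theta$ in $C^1$, and

$$e^{i\theta^*}=\zeta^\kappa B,\qquad \kappa=\ell-d,\qquad B=e^{i\alpha}\prod_l\frac{\zeta-\bar a_l}{1-a_l\zeta}.$$

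Since $B$ is holomorphic in the disc, $h_k^*=0$ for $k<\kappa$.

Perturb the $a_l$ so that they are nonzero, the $d^2$ products $a_l\bar a_{l'}$ are distinct, and $h_0^*h_1^*\ne0$. This is possible because each condition excludes the zero set of a nonzero real-analytic function on the polydisc. For the last condition, note that the Taylor coefficient of $B$ of any order $N\ge0$ is not identically zero. To see this, take exactly $N$ of the $a_l$ to be zero if $N\le d$, and exactly $d-1$ if $N>d$. This proves (i).

Suppose $h_k'[\psi]=0$ for all $k<\kappa$. Then $B\psi$ has no negative Fourier modes. The real function $|Z|^2\psi=e^{-i\alpha}\zeta^{-d}Z^2B\psi$ has no modes below $-d$, so it is a trigonometric polynomial of degree at most $d$. Such $\psi$ thus form a space of real dimension at most $2d+1$.

Varying $\alpha$ at rate $b_0\in\mathbb R$ and $a_l$ at rate $b_la_l$, with $b_l\in\mathbb C$, gives the following elements of that space:

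$$\psi=b_0+2\sum_l\operatorname{Im}\frac{b_la_l\zeta}{1-a_l\zeta}.$$

The $a_l$ are distinct and nonzero, so these functions span $2d+1$ dimensions and fill the space.

For large $k$, partial fractions give $h_k^*=\sum_lc_la_l^k$, where the $c_l$ are nonzero and smooth in the parameters. The first variation of $|h_k^*|^2$ is therefore

$$\sum_{l,l'}\Big[(c_l\bar c_{l'})'+k(b_l+\bar b_{l'})c_l\bar c_{l'}\Big](a_l\bar a_{l'})^k,$$

where $(c_l\bar c_{l'})'$ does not depend on $k$. The sequences $z^k$ and $kz^k$, for distinct nonzero $z$, are linearly independent on every tail. If the variation vanishes for all large $k$, then $b_l+\bar b_{l'}=0$ for all $l,l'\ge1$. So all these $b_l$ equal $is$ for one real $s$, and $\psi=b_0+s(\dot\theta^*-\ell)$.

By finite dimensionality, a finite set $S$ of large indices already forces this conclusion. Conversely, $1$ and $\dot\theta^*$ lie in the kernel, because rotations and time shifts preserve every $|h_k|$.

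Finally, let $\psi_-$ be the negative-frequency part of $\psi$, and let $\Pi_+$ project onto the nonnegative frequencies. Since $|B|=1$ on the circle,

$$\sum_{k<\kappa}|h_k'[\psi]|^2=\tfrac12\|\psi\|^2-\tfrac12\langle\psi\rangle^2-\|\Pi_+(B\psi_-)\|^2 .$$

The map $\psi\mapsto\Pi_+(B\psi_-)$ is Hilbert–Schmidt, as the coefficients of $B$ decay exponentially. So the nonnegative operator $\mathcal H$ is half the identity plus a compact operator. It is therefore bounded below on the orthogonal complement of its kernel. ∎

Fix such a $\theta^*$ for which (9) holds. By (i), $\dot\theta^*$ is nonconstant. Put

$$e^*=m_1\ddot\theta^*+D_1\dot\theta^*-F[\dot\theta^*].$$

Then (9) says that $\langle e^*\dot\theta^*\rangle<0$.

From now on $\theta=\theta^*+\psi$ with $\psi$ periodic, and $h_k=h_k(\theta)$. Define real weights by $\rho_k=1$ for $k<\kappa$, by $\rho_k=\frac12(|h_k|^2-|h_k^*|^2)$ for $k\in S$, and by $\rho_k=0$ otherwise. For $\|\psi\|_\infty\le1$ we have, in $L^2$,

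$$\sum_k\rho_k\operatorname{Im}\big(h_ke^{i(kt-\theta)}\big)=\mathcal H\psi+O(\|\psi\|_\infty\|\psi\|). \tag{10}$$

To check this, expand $e^{\pm i\psi}$ to first order. The infinite sum is controlled because $\sum_{k<\kappa}h_ke^{ikt}$ is an orthogonal projection of $e^{i\theta}$ that vanishes at $\psi=0$. The linear term is $\mathcal H\psi$ by the identity $\langle\phi\operatorname{Im}(ze^{i(kt-\theta^*)})\rangle=\operatorname{Re}(\bar z\,h_k'[\phi])$, valid for real $\phi$ and $z\in\mathbb C$.

**Step 3: a linear problem.** Let $R_k=\operatorname{Re}(h_k^*e^{i(kt-\theta^*)})$. Then $\langle R_k\rangle=|h_k^*|^2$. Since the derivative of $e^{i(kt-\theta^*)}$ has mean zero, also $\langle R_k\dot\theta^*\rangle=k|h_k^*|^2$.

For small $\varepsilon>0$ and $e\in L^2$, consider

$$-m_1\ddot\psi+\varepsilon^{-1}\mathcal H\psi-s_0R_0-s_1R_1=e. \tag{11}$$

The unknowns are $s=(s_0,s_1)\in\mathbb R^2$ and a periodic $\psi\in W^{2,2}$ orthogonal to $1$ and $\dot\theta^*$. All constants below are independent of $\varepsilon$. Testing (11) with $\psi$ and using Lemma 4 gives

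$$\|\psi\|\le C\varepsilon(\|e\|+|s|),\qquad \|\dot\psi\|\le C\varepsilon^{1/2}(\|e\|+|s|).$$

Testing with $1$ and with $\dot\theta^*$ gives

$$s_0|h_0^*|^2+s_1|h_1^*|^2=-\langle e\rangle,\qquad s_1|h_1^*|^2=-\langle e\dot\theta^*\rangle+m_1\langle\dot\psi\ddot\theta^*\rangle. \tag{12}$$

For small $\varepsilon$ these imply $|s|\le C\|e\|$. Using (11) to bound $\ddot\psi$, we obtain

$$|s|+\|\ddot\psi\|+\varepsilon^{-1/2}\big(\|\dot\psi\|+\|\psi\|_\infty\big)+\varepsilon^{-1}\|\psi\|\le C\|e\|. \tag{13}$$

The operator $-m_1\partial_t^2+\varepsilon^{-1}\mathcal H$ is Fredholm of index zero from periodic $W^{2,2}$ to $L^2$. We have imposed two independent constraints and added two unknowns, so the index of (11) is zero. By (13), it has a unique solution for every $e$.

**Step 4: the added machines.** Let $N=\lceil\varepsilon^{-2}\rceil$ and $M=\varepsilon^{-6}$. We add one machine of inertia $M$ for each integer $|k|\le N$.

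Let $\mathcal C$ be the set of triples $(e,\omega,(\eta_k))$ such that $\|e-e^*\|\le1$, $|\omega|\le\varepsilon$, and each $\eta_k$ is $2\pi$-periodic and 1-Lipschitz with $\|\eta_k\|_\infty\le\varepsilon^4$. This set is closed and convex in $L^2\times\mathbb R\times(C^0)^{2N+1}$.

Given such a triple, solve (11) for $\psi,s_0,s_1$. Set $s_k=\varepsilon^4\operatorname{sgn}k$ for $k\ne0,1$, and define

$$\tilde h_k=\langle e^{i(\theta-kt-\eta_k)}\rangle,\qquad z_k=(\varepsilon^{-1}\rho_k-is_k)\tilde h_k,\qquad G_k=\operatorname{Im}\big(z_ke^{i(kt+\eta_k-\theta)}\big).$$

Then $\|G_k\|_\infty\le C/\varepsilon$ and $\langle G_k\rangle=-s_k|\tilde h_k|^2$. Define damping coefficients

$$\tilde D_0=M,\qquad \tilde D_k=\frac{s_k|\tilde h_k|^2}{k+\omega}\quad(k\ne0).$$

Uniformly on $\mathcal C$, we claim that

$$\sum_{|k|\le N}G_k=\varepsilon^{-1}\mathcal H\psi-s_0R_0-s_1R_1+O(\varepsilon^{1/2})\quad\text{in }L^2. \tag{14}$$

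The errors are as follows.

- Setting all $\eta_k$, and all $s_k$ with $k\ne0,1$, equal to zero costs $O(N\varepsilon^3)=O(\varepsilon)$.
- Restoring the terms with $k<-N$ costs at most $\|\dot\theta\|/(\varepsilon N)=O(\varepsilon)$, by Parseval's identity.
- Replacing $\theta$ by $\theta^*$ in the terms containing $s_0,s_1$ costs $O(\varepsilon)$.
- Applying (10) to the remaining sum costs $O(\varepsilon^{1/2})$, by (13).

Now define a map $(e,\omega,\eta)\mapsto(\hat e,\hat\omega,\hat\eta)$ by

$$\begin{aligned}
\hat e&=e+m_1\ddot\theta+D_1(\omega+\dot\theta)-F[\omega+\dot\theta]-\sum_kG_k,\\
\hat\omega&=-\langle G_0\rangle/M,\\
M\ddot{\hat\eta}_k+\tilde D_k\dot{\hat\eta}_k&=\langle G_k\rangle-G_k,
\end{aligned}$$

where $\hat\eta_k$ is periodic with mean zero. Fourier series show that $\hat\eta_k$ exists, is unique, and satisfies $\|\ddot{\hat\eta}_k\|\le\|G_k\|/M$ for every real $\tilde D_k$. So $\|\hat\eta_k\|_{C^1}=O(\varepsilon^5)$. Also $\hat\omega=O(\varepsilon^6)$.

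Substituting (11) for $e$ cancels $\ddot\psi$ in $\hat e$. Then (13), (14) and the continuity of $F$ give $\hat e=e^*+o(1)$, uniformly on $\mathcal C$. Hence the map sends $\mathcal C$ into itself when $\varepsilon$ is small.

For fixed $\varepsilon$, the image depends continuously on $\psi\in C^1$, $s$, $\omega$ and $\eta_k\in C^0$. By (13) and the Arzelà–Ascoli theorem, these range over a relatively compact set. The map is therefore continuous with relatively compact image, and Schauder's theorem gives a fixed point.

At the fixed point $e=e^*+o(1)$. Since $\langle e^*\dot\theta^*\rangle<0$, equation (12) gives $s_1>0$ for small $\varepsilon$. Discard the machines with $z_k=0$, which exert no force. Every remaining machine has $\tilde D_k>0$.

Give machine $k$ the coupling $|z_k|$ and the angle

$$\phi_k=(k+\omega)t+\arg z_k+\eta_k(t),$$

and give the hub the angle $\Theta=\omega t+\theta(t)$. Then $G_k=|z_k|\sin(\phi_k-\Theta)$. Also $\tilde D_k(k+\omega)=-\langle G_k\rangle$ for every $k$, including $k=0$. The fixed-point equations become

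$$M\ddot\phi_k+\tilde D_k\dot\phi_k=-|z_k|\sin(\phi_k-\Theta),$$

$$m_1\ddot\Theta+D_1\dot\Theta=F[\dot\Theta]+\sum_k|z_k|\sin(\phi_k-\Theta).$$

Together with the cycle defining $F[\dot\Theta]$, these are exactly the equations (1) for a balanced expansion. All velocities are periodic, and all angle differences are periodic modulo $2\pi$. The solution is nonconstant because $\dot\Theta$ is close to the nonconstant function $\dot\theta^*$. ∎

### Note 5. Proof of Theorem 3

Take angles modulo $2\pi$. For every sufficiently large $V$, the compact set $\mathcal B=\{|u|\le V,\ |v_j|\le V\}$ is forward invariant and is entered by every solution, whatever $m_1$ is. Put $\Phi=\sum_jf_j-D_1u$, so that $\dot u=\Phi/m_1$. On $\mathcal B$ we have $|\dot u|\le C/m_1$.

Setting $1/m_1=0$ gives the *frozen system*. In it $u$ is constant, and spoke $j$ is a pendulum with torque $P_j-D_ju$. By (F2), its mean speed $\bar r_j$ is $0$ or $r_j(P_j-D_ju)$. The spoke equations show that the time average of $\Phi$ is

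$$\bar\Phi=-D_1u-\sum_jD_j(u+\bar r_j). \tag{15}$$

**Lemma 5.** *Let $Y\subset\mathcal B$ be compact and let $\varsigma=\pm1$. Suppose $\varsigma\bar\Phi>0$ on every frozen solution starting in $Y$. Then there is $t_*$ such that, for all sufficiently large $m_1$, every solution of (1) starting in $Y$ satisfies $\varsigma(u(t)-u(0))>1/m_1$ for some $t\in[1,t_*]$.*

*Proof.* For each point of $Y$, choose $t\ge1$ with $\int_0^t\varsigma\Phi>1$ along its frozen solution. This inequality persists for nearby initial states and small $1/m_1$. Cover $Y$ by finitely many such neighborhoods. ∎

**Part (a).** By (5) and (15), $\operatorname{sgn}(u)\bar\Phi\le|u|(D_{crit}-D_1)<0$ for $u\ne0$. Choose $\epsilon>0$ so that $2\epsilon$ is smaller than the constant $c_1$ of Lemma 2 for every spoke. Apply Lemma 5 to the parts of $\mathcal B$ where $u\ge\epsilon$ and $u\le-\epsilon$, and take $m_1$ so large that $Ct_*/m_1<\epsilon$.

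While $|u|\ge\epsilon$, each application of the lemma lowers $|u|$ by at least $1/m_1$. Thus $|u|$ eventually falls below $\epsilon$. Any later excursion from the level $|u|=\epsilon$ ends within time $t_*$. So $|u|<2\epsilon$ from then on, and by Lemma 2 the real lifts of all $x_j$ are bounded.

Along the solution, the energy

$$E=\tfrac12m_1u^2+\sum_j\left(\tfrac12m_jv_j^2-K_j\cos x_j-P_jx_j\right)$$

is therefore bounded below. Since $\dot E=-D_1u^2-\sum_jD_jv_j^2$, Lemma 3 applies.

**Part (b).** Choose $u_0\ne0$ at which the sum in (5) exceeds $D_1$. By reflection, assume $u_0<0$. Let $\mathcal J=\{j:P_j-D_ju_0>T_j\}$. Every other spoke has $r_j(P_j-D_ju_0)=0$, because $P_j>-T_j$. In particular, $\mathcal J$ is nonempty.

Choose $0<\epsilon<|u_0|$ and numbers $p_j$ with

$$T_j<p_j<P_j-D_j(u_0+\epsilon)\qquad(j\in\mathcal J).$$

Let $\varphi_j>0$ be the rotating orbit for torque $p_j$. Where $\dot x_j=\varphi_j(x_j)$, equation (1) gives

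$$m_j\frac d{dt}\big(\dot x_j-\varphi_j(x_j)\big)=P_j-D_ju-m_j\dot u-p_j .$$

In $\mathcal B$, this is positive when $u\le u_0+\epsilon$, both for large $m_1$ and in the frozen system. The inequalities $\dot x_j\ge\varphi_j(x_j)$ therefore persist as long as $u\le u_0+\epsilon$.

Let $Y$ be the part of $\mathcal B$ where $u=u_0$ and these inequalities hold for all $j\in\mathcal J$. On frozen solutions from $Y$, (F2) forces $\bar r_j=r_j(P_j-D_ju_0)$ for every $j$. Then $\bar\Phi<0$ by (15) and the choice of $u_0$. Apply Lemma 5 with $\varsigma=-1$, and take $Ct_*/m_1<\epsilon$.

Consider initial states in the interior of $\mathcal B$ with $u<u_0$ and $\dot x_j>\varphi_j(x_j)$ for $j\in\mathcal J$. They form an open set, which is nonempty if $V$ was chosen large enough. Whenever such a solution reaches $u=u_0$, it is in $Y$. It then returns below $u_0$ within time $t_*$, before it can reach $u_0+\epsilon$. Hence $\dot x_j\ge\min\varphi_j>0$ for all time and all $j\in\mathcal J$.

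**Part (c).** For $p>K$, let $\varphi$ be the rotating orbit and put $\varphi_0=(p-K\sin x)/D$. Then $\varphi_0-\varphi=(m/D)\varphi\varphi'$. By convexity of the reciprocal,

$$\frac1{\varphi_0}\ge\frac1\varphi-\frac{m\varphi'}{D\varphi}.$$

Integrating over a period gives $r(p)\ge\sqrt{p^2-K^2}/D$. The case $p<-K$ is symmetric.

In (5), choose the common value $u=-(K_j^2-P_j^2)/(D_jP_j)$. Then $P_j-D_ju=K_j^2/P_j$, and so $|r_j(P_j-D_ju)|/|u|\ge(1-\mu_j^2)^{-1/2}$ for every $j$. ∎
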